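# Solution sets of pseudo metrically subregular smooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sets can be the solution set of a pseudo metrically subregular equation. Let $F:\mathbb R^n\to\mathbb R^m$ be of class $C^k$ and pseudo metrically subregular of order $p$ at a solution. No rank or stability condition is imposed. If $k\ge\max\{2,p\}$, the solution set is locally homeomorphic to the cone over a compact manifold. If $k\ge\max\{2,2p-2\}$, a local $C^1$ diffeomorphism carries it onto a semialgebraic set built from the Taylor polynomial of degree $k$, and the manifold is a boundary. Conversely, the cone over any bounding manifold arises from a polynomial equation, for suitable $n,m,p$. Neither smoothness threshold can be lowered when $p\ge2$ is an integer. Finally, for a sufficiently smooth function whose stationary points near a local minimizer all have the minimal value, pseudo weak sharpness of order $p$ implies pseudo metric subregularity of the gradient of order $\max\{p,3(p-1)/2\}$. This order is optimal for every integer $p\ge3$.

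**Keywords** Pseudo metric subregularity · Solution set · Semialgebraic set · Finite determinacy · Pseudo weak sharp minimizer

**Mathematics Subject Classification** 49J53 · 90C31 · 14P10 · 58K40

## 1 Introduction

An error bound estimates the distance to a solution set by a residual. When the data are smooth, it also restricts the shape of that set. Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a multifunction. We place the reference point of its graph at $(0,0)$ and write $S:=F^{-1}(0)$. Following Gfrerer [8] and Zhang and Zhu [19], $F$ is *pseudo metrically subregular of order* $p\in[1,+\infty)$ at $(0,0)$ if there exist $\tau,\delta>0$ such that

$$\tau\|x\|^{p-1}d(x,S)\le d(0,F(x))\quad\forall x\in B(0,\delta).\tag{1.1}$$

This property passes to every larger order. Replacing the left side by $\tau d(x,S)^p$ gives the weaker Hölder metric subregularity of order $p$.

For $p=1$, (1.1) is metric subregularity. Behling and Iusem [2] showed that the solution set of a metrically subregular $C^1$ equation is a manifold. Rebjock and Boumal [16] proved the counterpart for minimizers of $C^2$ functions with quadratic growth. For $p>1$ the solution set can be singular.

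Zhang and Zhu [19, Theorem 3.2] characterized the stability of (1.1) under perturbations of order $p$ by the condition $(0,0)\notin CrF(0,0,p)$ on a limit critical set. For a smooth single-valued $F$, this condition says that, for some $\varepsilon>0$,

$$\|\nabla F(x)^*v^*\|\ge\varepsilon\|x\|^{p-1}\|v^*\|\quad\text{for all }v^*\text{ and all small }x\ne0\text{ with }\|F(x)\|\le\varepsilon\|x\|^p.$$

This is Kuo's condition [11], under which a finite jet of $F$ determines the topology of $S$; see also [4] and, for the determinacy theory of $C^\infty$ mappings, [18]. It requires $\nabla F$ to be surjective at nonzero solutions, whereas (1.1) does not.

**Example 1.1** Let $F(x)=(x_1x_2,x_2x_3,x_3x_1)$ on $\mathbb R^3$, so that $S$ is the union of the axes. If $x_1$ is the coordinate of largest modulus, then
$$\|F(x)\|^2\ge x_1^2(x_2^2+x_3^2)\ge\tfrac13\|x\|^2d(x,S)^2.$$
By symmetry, (1.1) holds with $p=2$. However, $\nabla F$ has rank two at every nonzero solution, so $(0,0)\in CrF(0,0,p)$ for all $p$.

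Hölder metric subregularity gives no comparable control of the topology.

**Example 1.2** Let $h(s)=e^{-1/s^2}\sin(1/s)$, $h(0)=0$, and $F(s,t)=t(t-h(s))$. Then $F$ is $C^\infty$ and $|F|\ge d(\cdot,S)^2$. The set $S$ contains infinitely many loops accumulating at the origin.

This leads to our question: *which sets are solution sets of pseudo metrically subregular smooth equations?* We use the following terms.

**Definition 1.1** A compact manifold has no boundary, may be empty, and may have components of different dimensions. It *bounds* if, for each $d$, the union of its $d$-dimensional components is the boundary of a compact smooth manifold. The cone over the empty manifold is a point.

For $C^\infty$ equations in finite dimensions, with $n,m,p$ arbitrary, we obtain a complete topological answer. Up to local homeomorphism, the solution sets are exactly the cones over bounding manifolds. For example, three half-lines with a common endpoint cannot occur, nor can the cone over the real projective plane. For integer $p\ge2$ we also determine how much smoothness is needed: $p$ derivatives for the conic structure, and $2p-2$ for the bounding property and for determination by a jet.

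Section 2 collects known results. Section 3 proves the conic structure, together with a connectedness theorem for smooth perturbations of semialgebraic multifunctions. Section 4 constructs the semialgebraic model and gives the classification. Section 5 treats pseudo weak sharp minimizers. There we prove a converse of [19, Theorem 4.1(i)] for smooth nonconvex functions; the converse in [19] assumes convexity.

## 2 Notations and preliminaries

All norms are Euclidean, and $B(x,r)$ and $B[x,r]$ denote open and closed balls. We write $\hat N(A,a)$ for the regular normal cone, $\hat\partial$ for the regular subdifferential and $\delta_A$ for the indicator function. For closed $A$ and $a\in A$, one has $\hat\partial d(\cdot,A)(a)=\hat N(A,a)\cap B[0,1]$. If $e$ is differentiable at $x$, then (cf. [15])

$$(x^*,-y^*)\in\hat N(\operatorname{gph}F,(x,y))\ \Rightarrow\ (x^*+\nabla e(x)^*y^*,-y^*)\in\hat N(\operatorname{gph}(F+e),(x,y+e(x))).\tag{2.1}$$

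**Lemma 2.1** (cf. [15]) *Let $A$ be closed, $\phi$ Lipschitz, $z^*\in\hat\partial(\phi+\delta_A)(z)$ and $\eta>0$. There exist $z_1\in B(z,\eta)$ and $z_2\in A\cap B(z,\eta)$ with $z^*\in\hat\partial\phi(z_1)+\hat N(A,z_2)+B[0,\eta]$.*

We use the basic properties of semialgebraic sets, including dimension and triangulation [3], and the following results.

**Lemma 2.2**

(i) (Curve selection [3]) *If $a$ is in the closure of a semialgebraic set $A$, there is an analytic arc $\gamma$ with $\gamma(0)=a$ and $\gamma(s)\in A$ for small $s>0$.*

(ii) (Hardt triviality [3]) *The target of a continuous semialgebraic mapping has a finite semialgebraic partition over each piece of which the mapping is semialgebraically trivial, compatibly with finitely many prescribed semialgebraic subsets.*

(iii) [13, Lemma 3.3] *Near a nonisolated point $a$, a real algebraic curve is a finite union of branches meeting only at $a$. Each is the image of an injective analytic arc $\gamma:(-\varepsilon,\varepsilon)\to\mathbb R^N$ with $\gamma(0)=a$.*

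(iv) [4] *If $P$ is a real analytic function and $P(0)=0$, then $\|x\|\|\nabla P(x)\|\ge\frac12|P(x)|$ near $0$.*

(v) (Rellich, cf. [10]) *An analytic family of symmetric matrices depending on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal eigenbasis.*

**Lemma 2.3** *Let $L$ be a compact smooth manifold of pure dimension.*

(i) (Thom, cf. [14]) *$L$ bounds if and only if all its Stiefel–Whitney numbers vanish.*

(ii) (Akbulut–King [1]) *If $L$ bounds, the germ of the cone over $L$ at its vertex is homeomorphic to the germ at $0$ of a real algebraic set whose points near $0$, except possibly $0$, are nonsingular.*

The last lemma is essentially the result of [2]. We include the short proof.

**Lemma 2.4** *Let $F$ be single-valued and $C^k$, $k\ge1$, near $y\in S$. Suppose $\mu d(x,S)\le\|F(x)\|$ near $y$, where $\mu>0$. Then $S$ is a $C^k$ submanifold near $y$, its tangent space is $T_y=\ker\nabla F(y)$, and $\|\nabla F(y)h\|\ge\mu\|h\|$ for all $h\in N_y:=T_y^\perp$.*

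**Proof** Let $A=\nabla F(y)$ and let $\Pi_0$ be the orthogonal projector onto its range. Near $y$, the set $V=\{x:\Pi_0F(x)=0\}$ is a $C^k$ manifold containing $S$, with tangent space $\ker A$ at $y$. Let $x\in V$ tend to $y$, and let $x'$ be a nearest point of $S$. Then
$$F(x)=(I-\Pi_0)\big(F(x)-F(x')-A(x-x')\big)=o(\|x-x'\|).$$
The error bound forces $x=x'$. Hence $S=V$ near $y$. For $h\in N_y$ we have $d(y+sh,S)=s\|h\|+o(s)$ as $s\downarrow0$, which gives the last assertion. □

## 3 The conic structure of the solution set

We first prove an Euler identity for sequences scaled as in the limit critical sets of [8,19]. The curve selection argument is of the kind used in [4,13].

**Lemma 3.1** *Let $H$ be a semialgebraic multifunction and $k\in\mathbb N$. Suppose that $t_j\downarrow0$, that $(u_j,v_j,u_j^*,v_j^*)\to(\bar u,\bar v,\bar u^*,\bar v^*)$, and that*
$$(u_j^*,-t_j^{1-k}v_j^*)\in\hat N\big(\operatorname{gph}H,(t_ju_j,t_j^kv_j)\big).$$
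*Then $\langle\bar u^*,\bar u\rangle=k\langle\bar v^*,\bar v\rangle$.*

**Proof** The tuples $(t,u,v,u^*,v^*)$ with $t>0$ that satisfy the inclusion form a semialgebraic set. By Lemma 2.2(i), it contains, for small $s>0$, an analytic arc starting at $(0,\bar u,\bar v,\bar u^*,\bar v^*)$. A regular normal is orthogonal to the velocity of a curve passing through its base point within the set. Applying this to $s\mapsto(tu,t^kv)$ gives
$$\langle u^*,t'u+tu'\rangle=\langle v^*,kt'v+tv'\rangle.$$
By analyticity, $t'>0$ for small $s>0$, $t/t'\to0$, and $u',v'$ are bounded. Divide by $t'$ and let $s\downarrow0$. □

**Theorem 3.1** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ be a closed semialgebraic multifunction, and let $g$ be $C^k$ near $0$, where $k\ge p$. Suppose that $F=g+G$ is pseudo metrically subregular of order $p$ at $(0,0)\in\operatorname{gph}F$. Then for every $\varepsilon>0$ there exists $r>0$ such that*

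$$|\langle x^*,x\rangle|\le\varepsilon\|x^*\|\|x\|\quad\forall x\in S\cap B(0,r),\ x^*\in\hat N(S,x).\tag{3.1}$$

*Moreover, $S\cap B[0,r]$ is connected for all sufficiently small $r$.*

**Proof** We may assume $p=k$. Suppose that (3.1) fails. Then there are $z_j\in S$ with $t_j:=\|z_j\|\downarrow0$ and unit vectors $z_j^*\in\hat N(S,z_j)$ with $|\langle z_j^*,z_j\rangle|>\varepsilon t_j$.

Put $\mu_j=\tau t_j^{k-1}/2$ and $\phi_j(x,y)=\|y\|/\mu_j$. By (1.1), $d(x,S)\le\phi_j(x,y)$ for $(x,y)\in\operatorname{gph}F$ with $x$ near $z_j$. Since $z_j^*\in\hat\partial d(\cdot,S)(z_j)$, it follows that
$$(z_j^*,0)\in\hat\partial(\phi_j+\delta_{\operatorname{gph}F})(z_j,0).$$
Lemma 2.1 provides $(x_j,y_j)\in\operatorname{gph}F$ and $(x_j^*,-y_j^*)\in\hat N(\operatorname{gph}F,(x_j,y_j))$ such that
$$\max\{\|x_j-z_j\|,\|y_j\|,\|x_j^*-z_j^*\|\}\le t_j^{k+1},\qquad\|y_j^*\|\le\mu_j^{-1}+1.$$

Let $P$ be the Taylor polynomial of $g$ of degree $k$, and let $e=P-g$. Then $e(x)=o(\|x\|^k)$ and $\nabla e(x)=o(\|x\|^{k-1})$. By (2.1), the inclusion in Lemma 3.1 holds for the semialgebraic multifunction $H=P+G=F+e$, with
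$$u_j=\frac{x_j}{t_j},\quad v_j=\frac{y_j+e(x_j)}{t_j^k},\quad u_j^*=x_j^*+\nabla e(x_j)^*y_j^*,\quad v_j^*=t_j^{k-1}y_j^*.$$
Here $v_j\to0$, $(v_j^*)$ is bounded, $u_j-z_j/t_j\to0$ and $u_j^*-z_j^*\to0$. Along a convergent subsequence, Lemma 3.1 gives $\langle z_j^*,z_j\rangle/t_j\to0$, a contradiction.

If $S\cap B[0,r]$ is disconnected, it has a nonempty compact, relatively open subset that misses $0$. A point $x$ of least norm in this subset is a local minimizer of the norm on $S$. Hence $-x\in\hat N(S,x)$. For small $r$, this contradicts (3.1) with $\varepsilon=1/2$. □

**Remark 3.1** Property (3.1) says that $S$ is semismooth\* at $0$ in the sense of [9]. This is known for semialgebraic sets, but $S$ need not be semialgebraic.

**Theorem 3.2** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^k$ near $0$, where $k\ge\max\{2,p\}$, and pseudo metrically subregular of order $p$ at $(0,0)$. For all small $r>0$, the set $L_r=S\cap\{\|x\|=r\}$ is a compact $C^k$ manifold. A norm-preserving homeomorphism of $B[0,r]$ maps the cone over $L_r$ onto $S\cap B[0,r]$.*

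**Proof** We follow Milnor's vector field construction [13]. By Lemma 2.4, $S\setminus\{0\}$ is a closed $C^k$ submanifold of a small punctured ball. Theorem 3.1 gives $y\notin N_y$ at each of its points. Hence it is transversal to the spheres centered at $0$, and each $L_r$ is a compact manifold.

Near a point of $S\setminus\{0\}$, a chart straightening $S$ provides a $C^1$ vector field tangent to $S$ with positive radial component. Near other points, use the radial field. A partition of unity and a normalization give a $C^1$ field $\xi$ on the punctured ball, tangent to $S$, with $\langle\xi(x),x\rangle=\|x\|$.

The flow of $\xi$ preserves $S$ and changes the norm at unit speed. For $\|x\|=r$ and $t\in(0,1]$, send $tx$ to the point of norm $tr$ on the trajectory through $x$, and send $0$ to $0$. This is the required homeomorphism. □

The flow also shows that the manifolds $L_r$ are diffeomorphic for small $r$. We call any of them the *link* of $S$.

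**Example 3.1** Let $F(x)=|x|^p\sin(\log|x|)$ on $\mathbb R$, with $F(0)=0$. This function is $C^k$ for every integer $0\le k<p$. Its nonzero zeros $\pm e^{j\pi}$, $j\in\mathbb Z$, are simple, and $|F(e^\pi x)|=e^{p\pi}|F(x)|$. By compactness and scaling, (1.1) holds. The solution set is disconnected in every neighborhood of $0$. Thus $k\ge p$ cannot be weakened in Theorem 3.1 or 3.2.

## 4 Semialgebraic models and the classification of links

One cannot simply replace $F$ by its Taylor polynomial, because truncating an overdetermined system may destroy its solutions. Instead, we retain only the equations corresponding to large singular values of the Jacobian. A similar use of spectral projectors occurs in manifold fitting [6].

Fix an integer $k\ge2$ and put $\sigma(x)=\|x\|^{k/2}$. Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial mapping and let $a,b>0$. Denote by $\Pi(x)$ and $Q(x)$ the spectral projectors of $\nabla P(x)\nabla P(x)^*$ and $\nabla P(x)^*\nabla P(x)$, respectively, for the eigenvalues greater than $b^2\sigma(x)^2$. Define

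$$Z(P,a,b):=\{0\}\cup\{x:\ \|P(x)\|<a\sigma(x)^2,\ \Pi(x)P(x)=0\}.\tag{4.1}$$

These sets form a semialgebraic family, with $a$, $b$ and the coefficients of $P$ as parameters.

**Theorem 4.1** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^k$ near $0$, where $k\ge\max\{2,2p-2\}$, and pseudo metrically subregular of order $p$ at $(0,0)$. Let $P$ be its Taylor polynomial of degree $k$. For every sufficiently small $b>0$, and then every sufficiently small $a>0$, there is a local $C^1$ diffeomorphism $\Phi$ of $\mathbb R^n$, with $\Phi(0)=0$ and $\nabla\Phi(0)=I$, that maps the germ of $S$ at $0$ onto the germ of $Z=Z(P,a,b)$.*

**Proof** All points below lie in a sufficiently small ball about $0$, and all $o(\cdot)$ estimates are uniform as the point tends to $0$. We write $\sigma$ for $\sigma(x)$. Since $p-1\le k/2\le k-1$, we have

$$\tau\sigma\, d(x,S)\le\|F(x)\|,\qquad F-P=o(\sigma^2),\qquad\nabla F-\nabla P=o(\sigma).\tag{4.2}$$

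Also, $\sigma$ is $k$-Lipschitz and $\sigma\le\|x\|$. Let $M\ge1$ bound the second derivatives of $F$ and $P$. Choose
$$0<b\le\frac\tau8,\qquad c=\min\Big\{\frac1{2k},\frac b{16M}\Big\},\qquad0<a\le\frac{\tau c}4,$$
and put $U=\{x\ne0:d(x,S)<c\sigma(x)\}$. By (4.2),

$$\|P(x)\|<a\sigma^2\ \Rightarrow\ x\in U.\tag{4.3}$$

If $x\in U$ and $y$ is a nearest point of $S$, then $\sigma(x)/2\le\sigma(y)\le2\sigma(x)$. In particular, $y\neq0$.

*Step 1: projection onto $S$.* For $y\in S\setminus\{0\}$, put $A_y=\nabla F(y)$. Lemma 2.4 gives $\ker A_y=T_y$ and $\|A_yh\|\ge\tau\sigma(y)\|h\|$ on $N_y$. For $y'\in S$, Taylor's formula gives $\|A_y(y'-y)\|\le\frac M2\|y'-y\|^2$. Hence

$$|\langle h,y'-y\rangle|\le\frac{M\|h\|}{2\tau\sigma(y)}\|y'-y\|^2\quad\forall h\in N_y.\tag{4.4}$$

This is a local form of Federer's condition for positive reach [5]. When $\|h\|\le2c\sigma(y)$, the coefficient is at most $1/4$, so $y$ is the unique nearest point of $S$ to $y+h$.

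Thus the nearest point map $\pi$ is well defined on $U$. Adding (4.4) at two projections shows that $\pi$ is $2$-Lipschitz. By (4.4), the Weingarten map $W_h:T_y\to T_y$ has norm at most $M\|h\|/(\tau\sigma(y))\le1/2$ for these $h$. The inverse function theorem on the $C^1$ normal bundle now shows that $\pi$ is $C^1$, with

$$\nabla\pi(y+h)=(I-W_h)^{-1}E_y,\tag{4.5}$$

where $E_y$ is the orthogonal projector onto $T_y$.

*Step 2: a spectral gap.* Let $x\in U$, $y=\pi(x)$ and $\rho=\dim N_y$. The matrix $A_y$ has $\rho$ singular values at least $4b\sigma$, and the others vanish. Moreover,
$$\|\nabla P(x)-A_y\|\le Mc\sigma+o(\sigma)\le b\sigma/8.$$
Therefore

$$\nabla P(x)\text{ has }\rho\text{ singular values}\ge3b\sigma,\text{ and the others are}\le b\sigma/2.\tag{4.6}$$

So $\Pi(x)$ and $Q(x)$ have rank $\rho$. The operator $(I-\Pi)\oplus(I-Q)$ is the Riesz projector of the symmetric matrix
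$$\begin{pmatrix}0&\nabla P\\ \nabla P^*&0\end{pmatrix}$$
for the circle of radius $b\sigma$, on which the resolvent has norm at most $2/(b\sigma)$. Holding the circle fixed locally and differentiating the Riesz integral, we see that $\Pi$ and $Q$ are analytic on $U$ and that $\|\nabla\Pi\|\le4M/(b\sigma)$. The preceding estimates also give

$$\|(I-\Pi(x))A_y\|\le b\sigma,\qquad\|\Pi(x)A_yh\|\ge3b\sigma\|h\|\quad\forall h\in N_y.\tag{4.7}$$

Finally, $\|\nabla P(x)w\|$ is at most $b\sigma\|w\|/2$ on $\ker Q(x)$ and at least $3b\sigma\|w\|$ on $N_y$. These subspaces therefore meet only at $0$, and

$$E_y:\ker Q(x)\to T_y\text{ is an isomorphism.}\tag{4.8}$$

*Step 3: an a priori estimate.* Put $F_s=F+s(P-F)$ and
$$\Sigma=\{(s,x)\in[0,1]\times U:\Pi(x)F_s(x)=0\}.$$
Let $(s,x)\in\Sigma$, $y=\pi(x)$ and $h=x-y$. Then $F_s(x)=A_yh+R$, where
$$\|R\|\le\tfrac M2\|h\|^2+s\|P(x)-F(x)\|.$$
Applying $\Pi(x)$ and using (4.7) and $M\|h\|\le b\sigma$, we get
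$$2b\sigma\|h\|\le s\|P(x)-F(x)\|.$$
Thus $h=o(\sigma)$, and $h=0$ if $s=0$. Since $F_s(x)=(I-\Pi(x))F_s(x)$, (4.7) also gives $\|F_s(x)\|\le b\sigma\|h\|+\|R\|$. Consequently,

$$x-\pi(x)=o(\sigma),\qquad F_s(x)=o(\sigma^2)\qquad\text{on }\Sigma.\tag{4.9}$$

By (4.3) and (4.9), the slice of $\Sigma$ at $s=1$ is $Z\setminus\{0\}$ near $0$.

*Step 4: $Z\setminus\{0\}$ is a graph over $S\setminus\{0\}$.* Near a point $(s,x)\in\Sigma$, the set $\Sigma$ is the zero set of
$$\Theta(s',x')=\Pi(x)\Pi(x')F_{s'}(x'),$$
because $\Pi(x)$ is injective on the range of $\Pi(x')$. This mapping takes values in the $\rho$-dimensional range of $\Pi(x)$. By (4.2), (4.9) and the bound on $\nabla\Pi$,

$$\nabla_{x'}\Theta(s,x)=\Pi(x)A_y+o(\sigma),\qquad y=\pi(x).\tag{4.10}$$

By (4.7), this derivative is an isomorphism from $N_y$ onto that range, with inverse of norm at most $1/(2b\sigma)$. On $T_y$ it has norm $o(\sigma)$.

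Fix a small $y\in S\setminus\{0\}$. The closed disc
$$D_y=\{y+h:h\in N_y,\ \|h\|\le c\sigma(y)/4\}$$
lies in $U\cap\pi^{-1}(y)$. By (4.9), every $(s,x)\in\Sigma$ with $\pi(x)=y$ has $x$ in the relative interior of $D_y$. These pairs therefore form a compact set. By (4.10) and the implicit function theorem, its projection to $[0,1]$ is a local homeomorphism. Hence the number of points over $s$ is constant. It equals one at $s=0$, by Step 3. So there is exactly one $\psi(y)\in Z\setminus\{0\}$ with $\pi(\psi(y))=y$.

At $s=1$, (4.10) shows that $Z\setminus\{0\}$ is an analytic submanifold. Its tangent space at $\psi(y)$ is the graph of a linear map $T_y\to N_y$ of norm $o(1)$. By (4.5) and (4.9), the restriction of $\pi$ to it is a local $C^1$ diffeomorphism. Thus $\psi$ is $C^1$, and

$$\psi(y)-y=o(\sigma(y)),\qquad\|\nabla\psi(y)w-w\|=o(1)\|w\|\quad\forall w\in T_y.\tag{4.11}$$

*Step 5: the diffeomorphism.* Take a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,+\infty)$. Define $\Phi(x)=x$ outside $U$ and
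$$\Phi(x)=x+\chi\Big(\frac{\|x-\pi(x)\|^2}{c^2\sigma(x)^2}\Big)\big(\psi(\pi(x))-\pi(x)\big)\quad\forall x\in U.$$
The cutoff factor has gradient $O(1/\sigma)$. By (4.11), $\Phi$ is $C^1$ away from $0$, $\Phi(x)-x=o(\|x\|)$, and $\nabla\Phi(x)\to I$. Hence $\Phi$ is a local $C^1$ diffeomorphism at $0$. It equals $\psi$ on $S\setminus\{0\}$, and every small $x\in Z\setminus\{0\}$ equals $\psi(\pi(x))$. This proves the theorem. □

**Corollary 4.1** *Let $k\ge\max\{2,2p-2\}$. Consider the $C^k$ mappings $\mathbb R^n\to\mathbb R^m$ that are pseudo metrically subregular of order $p$ at $(0,0)$.*

(i) *If two of them have the same Taylor polynomial of degree $k$, their solution germs correspond under a local $C^1$ diffeomorphism whose derivative at $0$ is $I$.*

(ii) *For fixed $n,m,p$, their solution germs have only finitely many types up to local homeomorphisms of $(\mathbb R^n,0)$.*

**Proof** For (i), choose $b$ and then $a$ suitable for both mappings. For (ii), use the least admissible $k$ and apply Lemma 2.2(ii) to the projection onto the parameter space of (4.1), compatibly with the family $Z(P,a,b)$ and the zero section. □

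Thus a perturbation of order higher than $k$ may destroy (1.1), but a $C^k$ perturbation of this kind that preserves (1.1) cannot change the shape of the solution set.

We now identify the links. The proof shows that the model (4.1) is symmetric along analytic arcs, an idea due to Kurdyka [12]. It then adapts the classical parity argument for real algebraic sets; cf. [17] and [3, Chapter 11].

**Theorem 4.2**

(i) *Under the assumptions of Theorem 4.1, the link of $S$ bounds.*

(ii) *If a compact smooth manifold $L$ bounds, there exist $n,m,p$ and a polynomial mapping $F:\mathbb R^n\to\mathbb R^m$, pseudo metrically subregular of order $p$ at $(0,0)$, whose solution germ is homeomorphic to the germ of the cone over $L$.*

**Proof** (i) Keep the notation of the previous proof. Small spheres are transversal to $Z\setminus\{0\}$, by (3.1) and (4.11). The part of $Z$ between $\Phi(L_{r'})$ and a much smaller sphere $\{\|x\|=r\}$ is a compact cobordism. It therefore suffices to show that $Z\cap\{\|x\|=r\}$ bounds for small $r$.

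Fix $d\ge1$. Near $0$, the $d$-dimensional part of $Z\setminus\{0\}$ is
$$Z_d=\{x\in Z\setminus\{0\}:\operatorname{rank}Q(x)=n-d\}.$$
Put $L'=Z_d\cap\{\|x\|=r\}$. Let $\mathcal G$ be the Grassmannian of orthogonal projectors of rank $n-d$, and set
$$\Gamma=\{(x,Q(x)):x\in Z_d,\ \|x\|\le r\},\qquad K=\operatorname{cl}\Gamma\subset\mathbb R^n\times\mathcal G.$$
Then $\Gamma$ is a semialgebraic $d$-manifold with boundary $\partial\Gamma\cong L'$, and $K$ is compact. The set $K\setminus\Gamma$ lies in $\{0\}\times\mathcal G$ and has dimension less than $d$.

*Claim.* If an analytic arc $(x(s),q(s))$ with $x(0)=0$ lies in $\Gamma$ for small $s>0$, then it lies in $\Gamma$ for small $s<0$.

By Lemma 2.2(v), the matrices $\nabla P\nabla P^*$ and $\nabla P^*\nabla P$ along $x(s)$ have analytic orthonormal eigenbases and analytic eigenvalues $\lambda_i(s)\ge0$. The functions
$$\frac{\|P(x(s))\|^2}{\|x(s)\|^{2k}},\qquad\frac{\lambda_i(s)^2}{\|x(s)\|^{2k}}$$
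are nonnegative quotients of analytic functions. Each therefore has a two-sided limit in $[0,+\infty]$ at $s=0$. The first limit is $0$ by (4.9), so the inequality in (4.1) holds for both signs of $s$. The other limits differ from $b^4$ by (4.6). Hence the same eigenvectors define $\Pi(x(s))$ and $Q(x(s))$ for both signs, and these projectors extend analytically through $s=0$ with constant rank. The identities $\Pi(x(s))P(x(s))=0$ and $q(s)=Q(x(s))$ persist by analyticity. This proves the claim.

Triangulate $K$ semialgebraically so that $K\setminus\Gamma$ and $\partial\Gamma$ are subcomplexes. Let $\Delta$ be an open $(d-1)$-simplex, and let $\nu$ be the number of $d$-simplices having it as a face. Then $\nu=1$ if $\Delta\subset\partial\Gamma$, and $\nu=2$ if $\Delta\subset\Gamma\setminus\partial\Gamma$. We show that $\nu$ is even if $\Delta\subset K\setminus\Gamma$.

Choose a coordinate projection $\ell$ onto $\mathbb R^{d-1}$ such that $\ell(\Delta)$ has nonempty interior. By Lemma 2.2(ii), $\ell|_K$ is trivial over an open ball in $\ell(\Delta)$, compatibly with $\Delta$ and $K\setminus\Gamma$. Take $w$ in this ball, put $K_w=K\cap\ell^{-1}(w)$, and take $\zeta\in\Delta\cap K_w$. Then $\dim K_w\le1$ and $K_w\setminus\Gamma$ is finite.

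Let $\nu'$ be the number of half-branches of $K_w$ at $\zeta$. Near $\zeta$, the set $K$ is a product of $\mathbb R^{d-1}$ with a star having $\nu'$ legs. By the triangulation, it is also such a product with $\nu$ legs. Comparing local homology gives $\nu=\nu'$. Each half-branch of $K_w$ is half of a branch of its Zariski closure, parametrized as in Lemma 2.2(iii). The other half lies in $\ell^{-1}(w)$ and, by the claim, in $\Gamma$. The half-branches thus come in pairs, so $\nu$ is even.

It follows that the sum of all $d$-simplices is a chain modulo $2$ whose boundary is the fundamental cycle of $\partial\Gamma$. Projecting to $\mathcal G$, we obtain
$$Q_*[L']=0\quad\text{in }H_{d-1}(\mathcal G;\mathbb Z_2).$$
The bundle $\ker Q$ over $L'$ is the pullback of a bundle on $\mathcal G$. By (4.8) and Step 4, it is isomorphic to $TZ_d|_{L'}\cong TL'\oplus\mathbb R$. Every Stiefel–Whitney number of $L'$ is therefore the value of a cohomology class of $\mathcal G$ on $Q_*[L']$, and so vanishes. Lemma 2.3(i) completes the proof of (i).

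(ii) If $L$ is empty, take $F(x)=x$. Otherwise, for each dimension $d$ occurring in $L$, apply Lemma 2.3(ii) to the $d$-dimensional part. This gives an algebraic set $V_d\subset\mathbb R^{n_d}$. Let the components of $F_d$ generate its real ideal. On $\prod_d\mathbb R^{n_d}$, let $F$ consist of all $F_d(x_d)$ and all $x_d\otimes x_{d'}$ with $d<d'$.

Then $S$ is the union of the $V_d$, placed in complementary coordinate subspaces, so it has the required germ. At every small $y\in S\setminus\{0\}$, the set $S$ is a manifold with tangent space $\ker\nabla F(y)$. Hence $\|F(x)\|/d(x,S)$ is bounded away from zero for $x\notin S$ near $y$. By compactness,
$$\theta(t)=\min\Big\{1,\inf_{\|x\|=t,\ x\notin S}\frac{\|F(x)\|}{d(x,S)}\Big\}$$
is positive for small $t>0$. Being semialgebraic, it is at least $t^{p-1}$ for some integer $p$ and all small $t$. This is (1.1). □

The next example shows that $2p-2$ derivatives are needed.

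**Example 4.1** Let $p\ge2$ be an integer.

(a) On $\mathbb R\times\mathbb C$, consider the $C^{2p-3}$ mapping
$$F(t,w)=\big(w^2-\operatorname{sgn}(t)\,t^{2p-2},\ \ t^{p-1}\operatorname{Re}w-\max\{t,0\}^{2p-2}\big).$$
For $t\ne0$ and $w=t^{p-1}u$, we have $F=t^{2p-2}G_{\operatorname{sgn}t}(u)$, where
$$G_+(u)=(u^2-1,\operatorname{Re}u-1),\qquad G_-(u)=(u^2+1,\operatorname{Re}u).$$
Their zero sets are $\{1\}$ and $\{i,-i\}$. Both mappings have injective derivatives at their zeros and grow quadratically at infinity. So, for some $\kappa>0$,
$$\|G_\pm(u)\|\ge\kappa(1+|u|)\,d(u,G_\pm^{-1}(0)).$$
Consequently $\|F(t,w)\|\ge\kappa(|t|^{p-1}+|w|)\,d((t,w),S)$, also for $t=0$ by continuity. Thus (1.1) holds. The link consists of three points and does not bound.

(b) On $\mathbb C^2$, let
$$\phi_j(z)=|z|^{p-1}(z/|z|)^j,\qquad F_j(z,w)=w^2-\phi_j(z)^2,\qquad j\in\mathbb N,$$
with $\phi_j(0)=0$. These mappings are $C^{2p-3}$ and have the same Taylor polynomial of degree $2p-3$. Both factors $w\pm\phi_j(z)$ have modulus at least $d((z,w),F_j^{-1}(0))$, and one has modulus at least $\max\{|w|,|z|^{p-1}\}$. Hence (1.1) holds. The link consists of two circles in the $3$-sphere with linking number $\pm j$. The embedded germs are therefore pairwise nonhomeomorphic, and both parts of Corollary 4.1 fail for $k=2p-3$.

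## 5 Pseudo weak sharp minimizers of smooth functions

Let $f:\mathbb R^n\to\mathbb R$ have a local minimum at $0$, with $f(0)=0$. In this section $S:=f^{-1}(0)$. We consider the growth condition

$$\kappa\|x\|^{p-1}d(x,S)^2\le f(x)\quad\text{for all }x\text{ near }0,\tag{5.1}$$

where $\kappa>0$. The definition of a $p$-order pseudo weak sharp minimizer in [19] uses the stationary set in place of $S$. The two conditions agree under the following assumption:

(H) $f$ vanishes at all stationary points near $0$.

Assumption (H) is automatic for convex $f$ and, by Lemma 2.2(iv), for analytic $f$.

By [19, Theorem 4.1], pseudo metric subregularity of the subdifferential implies pseudo weak sharpness of the same order, and the converse holds for convex functions. For $C^2$ functions and $p=1$, (5.1) implies metric subregularity of the gradient [16, Proposition 2.8]. For larger $p$, a loss of order appears beyond $p=3$.

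**Theorem 5.1** *Let $f$ be $C^k$ near $0$, where $k\ge\max\{p+1,2p-2\}$, and suppose that (5.1) holds. Put $q=\max\{p,3(p-1)/2\}$. Then there exists $\tau>0$ such that*
$$\tau\|x\|^{q-1}d(x,S)\le\|\nabla f(x)\|\quad\text{for all }x\text{ near }0.$$
*In particular, (H) holds and $\nabla f$ is pseudo metrically subregular of order $q$ at $(0,0)$.*

**Proof** By [16], we may assume $p>1$. Put $\beta=\max\{1,(p-1)/2\}$, so that
$$q-1=p-2+\beta,\qquad p-1+2\beta\le k.$$
Fix $r>0$ such that $f\ge0$ on $B[0,2r]$, and let $M$ bound the derivatives of $f$ there up to order $\min\{k,4\}$. For small $x\notin S$, write $t=\|x\|$ and $d=d(x,S)$. We use a constant $\eta\in(0,1/2]$, chosen in Case 1 independently of $x$.

*Case 1: $d\le\eta t^\beta$.* Write $x=y+de$, where $y$ is a nearest point of $S$ and $\|e\|=1$, and put $\phi(s)=f(y+se)$. Then $\phi\ge0$ on $[-r,r]$ and $\phi(0)=\phi'(0)=0$. Since $d(y+se,S)=s$ for $s\in[0,d]$ and $\|y\|\ge t/2$, (5.1) gives
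$$\lambda:=\phi''(0)\ge\kappa_1t^{p-1},\qquad\kappa_1=2^{2-p}\kappa.$$

If $p\le2$, then $k\ge3$ and $\phi'(d)\ge\lambda d-Md^2$. Moreover, $d\le\eta t^{p-1}\le\eta\lambda/\kappa_1$.

If $p>2$, then $k\ge4$. We use a standard estimate for nonnegative functions, as in [7]. Taylor's formula and $\phi(\pm s)\ge0$ give
$$|\phi'''(0)|\le3\lambda/s+Ms/4\quad\forall s\in(0,r].$$
Taking $s=r\sqrt{\lambda/M}$ yields $|\phi'''(0)|\le C\sqrt\lambda$, with $C$ independent of $x$. Therefore
$$\phi'(d)\ge\lambda d-C\sqrt\lambda\,d^2-Md^3,\qquad d\le\eta t^{(p-1)/2}\le\eta\sqrt{\lambda/\kappa_1}.$$

In either situation, a sufficiently small $\eta$ ensures that
$$\|\nabla f(x)\|\ge\phi'(d)\ge\tfrac12\lambda d\ge\tfrac12\kappa_1t^{q-1}d.$$

*Case 2: $d>\eta t^\beta$.* Now (5.1) gives $f(x)\ge\kappa\eta^2t^k$. Let $P$ be the Taylor polynomial of $f$ of degree $k$. By Lemma 2.2(iv), for small $t$,
$$t\|\nabla f(x)\|\ge t\|\nabla P(x)\|-o(t^k)\ge\tfrac12|P(x)|-o(t^k)\ge\tfrac14f(x).$$
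Hence $\|\nabla f(x)\|\ge\frac\kappa4t^{p-2}d^2\ge\frac{\kappa\eta}4t^{q-1}d$. □

**Example 5.1** Let $p\ge3$ be an integer, and let $f(t,w)=|w^2-t^{p-1}|^2$ on $\mathbb R\times\mathbb C$. Factoring as in Example 4.1(b) gives
$$f(t,w)\ge\max\{|w|^2,|t|^{p-1}\}\,d((t,w),S)^2,$$
so (5.1) holds. At $(t,0)$, the gradient has norm $(2p-2)|t|^{2p-3}$, while $d((t,0),S)\ge(|t|/2)^{(p-1)/2}$. Any order $q'$ of pseudo metric subregularity of $\nabla f$ must therefore satisfy
$$q'-1+(p-1)/2\ge2p-3,$$
that is, $q'\ge3(p-1)/2$. Thus the order in Theorem 5.1 is optimal, even for polynomials.

**Corollary 5.1**

(i) *Let $1\le p\le3$, and let $f$ be $C^k$ with $k\ge p+1$ and satisfy (H). Then the local minimizer $0$ is a $p$-order pseudo weak sharp minimizer if and only if $\nabla f$ is pseudo metrically subregular of order $p$ at $(0,0)$. For every integer $p\ge4$, this equivalence fails for some polynomial.*

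(ii) *If $f$ is $C^\infty$ and satisfies (5.1) for some $p$, then the germ of $S$ is carried onto a semialgebraic germ by a local $C^1$ diffeomorphism, and is homeomorphic to the germ of the cone over a bounding manifold. Every such cone occurs for some polynomial $f$, with suitable $n$ and $p$.*

**Proof** For (i), combine Theorem 5.1, [19, Theorem 4.1(i)] and Example 5.1. For (ii), Theorem 5.1 allows us to apply Theorems 3.2, 4.1 and 4.2(i) to $\nabla f$. Conversely, if $F$ is given by Theorem 4.2(ii) and has order $p$, then $f=\|F\|^2$ satisfies (5.1) with order $2p-1$. □

## 6 Concluding remarks

For smooth equations in finite dimensions, pseudo metric subregularity restricts the solution set even when the stability criterion of [19] fails.

These results do not extend to the Asplund setting of [19], or even to Hilbert spaces. Define the quadratic mapping $F:\ell_2\to\ell_2(\mathbb N^2)$ by
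$$F(x)_{ij}=x_ix_j\quad(i\ne j),\qquad F(x)_{jj}=x_j(x_j-2^{-j}).$$
Its solution set is $S=\{0\}\cup\{2^{-j}e_j:j\in\mathbb N\}$, which is disconnected near $0$. If $x_j$ is a coordinate of largest modulus, then
$$\|F(x)\|^2\ge\|x\|^2(\|x\|^2-x_j^2)+x_j^2(x_j-2^{-j})^2.$$
The right side is at least $\frac12\|x\|^2\|x-2^{-j}e_j\|^2$ when $x_j^2\ge\|x\|^2/2$, and at least $\frac12\|x\|^4$ otherwise. So $F$ is pseudo metrically subregular of order $2$.

Theorem 4.2(ii) gives no control on $n$ or $p$. It remains to determine which bounding manifolds occur for a prescribed dimension and order.
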